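# Which Beam Shapes Allow Algebraic Sparse Channel Estimation From Arbitrary Directions?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kapetanović showed that the $L$ angles of arrival (AoAs) of almost every noiseless channel at a uniform linear array (ULA) can be computed from $3L$ arbitrarily directed untapered beams, at a cost independent of the number of antennas $N\ge 2L$. We determine which piecewise continuous tapers allow such recovery: they are exactly the exponential splines. For a spline taper, with $N$ at least a constant multiple of $L$, any $O(L)$ distinct directions yield the AoAs of almost every noiseless channel through one linear system and one root computation. For every other taper, including the Gaussian, Kaiser and chirp tapers, we prove an impossibility result. Fix $L\ge3$, any number of beams, and any number of arithmetic operations, comparisons and root extractions. Once $N$ is large, almost no choice of directions admits an exact estimator within this budget. Exponential splines also characterize the continuous apertures, in any dimension, that admit exact algebraic estimators for generic directions. A uniformly weighted polygon qualifies and a disc does not. For finite arrays of any geometry, a bounded budget for generic directions forces the beam pattern to be a ratio of exponential sums with boundedly many terms. The main tool is a rigidity theorem: generic translates of the Fourier transform of a compactly supported measure are algebraically independent unless the measure is an exponential spline.

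**Index Terms**

Sparse channel estimation, angle of arrival estimation, tapered beams, Prony's method, nonuniform sampling, exponential splines.

## I. INTRODUCTION

A millimeter wave receiver with few RF chains observes its channel through analog beams. During a sweep it steers one beam shape in several directions and records one number per direction. If the channel has $L$ paths, these numbers are samples of a sum of $L$ shifted copies of the beam pattern, and the shifts are the AoAs. For Discrete-Time Fourier Transform (DTFT) beams, which weight all antennas equally, Kapetanović [1] found that the shifts can be computed by linear algebra and root finding. The directions are arbitrary, and neither their number nor the size of the computation grows with the array. Practical arrays, however, are often tapered to lower the sidelobes or widen the beam, and many are planar. This raises the question of whether [1] describes beam sweeping in general or a special feature of one beam shape.

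Algebraic recovery methods are known for several shapes when the samples are structured. They include uniform sampling of sinc and Gaussian pulses [2], uniform sampling with kernels that reproduce exponentials [3], beamspace ESPRIT [4], rational interpolation of DFT data [5], and operator versions of Prony's method [6]. Irregular samples are much less understood. The authors of [7] remark that they know no explicit solution of the nonuniform Prony systems they encounter, and general-purpose methods use iterative or convex optimization [8], [9]. These works give sufficient conditions for recovery. We know of no earlier necessary condition for algebraic recovery from arbitrary sampling points.

We give a condition that is both necessary and sufficient: the aperture weighting must be an exponential spline. The necessity concerns noiseless channels with at least three paths and generic beam directions. It covers every estimator built from a bounded number of algebraic operations, even with unlimited precomputation.

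The proof classifies the beam patterns whose translates satisfy polynomial relations. Its classical relatives are Levi-Civita's theorem on functions whose translates span a finite-dimensional space and Weierstrass's theorem on algebraic addition laws [10]. Neither covers even the sinc pattern. Our main step moves the coefficients of a relation to infinity, in analogy with passing to initial terms in commutative algebra. We then adapt a series argument of Ritt [11]. For arrays of arbitrary geometry we use a theorem of Fuchs, Mantova and Zannier [12].

Section II sets up the model and defines algebraic estimators. Section III converts an estimator into relations among translates. Section IV classifies these relations and proves the impossibility results. Section V gives the algorithm for spline tapers, Section VI treats common apertures, and Section VII lists what remains open.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

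### A. System Model

An *aperture* is a nonzero complex measure $\mu$ with compact support in $\mathbb R^d$. Its *pattern* is the entire function

$$p(x)=\int e^{i\xi\cdot x}\,d\mu(\xi),\qquad x\in\mathbb C^d. \tag{1}$$

A channel has gains $g_1,\dots,g_L\in\mathbb C$ and AoAs $\theta_1,\dots,\theta_L$ in a fixed open box around $0\in\mathbb R^d$. The noiseless response to a beam steered to $\phi\in\mathbb R^d$ is

$$s(\phi)=\sum_{j=1}^L g_j\,p(\phi-\theta_j). \tag{2}$$

The receiver observes $\mathbf s=(s_1,\dots,s_K)$, where $s_k=s(\phi_k)$. We consider three kinds of aperture.

- A *continuous aperture* has $d\mu=w(\xi)\,d\xi$ with $w$ integrable.
- A *finite array* has finitely supported $\mu$.
- A *tapered ULA* has AoAs in $(-\pi,\pi)$ and pattern $p_N(x)=\sum_{n=0}^{N-1}w(n/N)e^{inx}$. The *taper* $w\not\equiv0$ vanishes outside $[0,1)$, is right-continuous, and is continuous apart from finitely many jumps.

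DTFT beams correspond to $w=1$ on $[0,1)$. For every taper, convergence of Riemann sums gives

$$N^{-1}p_N(x/N)\longrightarrow \int_0^1 w(\xi)e^{i\xi x}\,d\xi \quad\text{locally uniformly on }\mathbb C. \tag{3}$$

An *exponential polynomial* is a finite sum $\sum_\lambda A_\lambda(x)e^{i\lambda\cdot x}$ with polynomials $A_\lambda$ and distinct real frequencies $\lambda$. This representation is unique. If all $A_\lambda$ are constants, we speak of an *exponential sum*.

We call $\mu$ an *exponential spline* if some nonzero differential operator with constant coefficients maps it to a distribution with finite support. Taking Fourier transforms, this is equivalent to

$$p=E/Q \tag{4}$$

for an exponential polynomial $E$ and a nonzero polynomial $Q$. For a taper, we call the points of the finite support *knots* and the order of the operator the *order*. Between knots, $w$ is a linear combination of functions $\xi^le^{\beta\xi}$ with $\beta\in\mathbb C$.

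### B. Problem Formulation

An estimator maps $\mathbf s\in\mathbb C^K$ to a list of $L$ angles. It is *exact* if it returns the AoAs of almost every channel.

**Definition 1.** An estimator is *algebraic of degree $D$* if the following holds for each real $t$. Whether some output has first coordinate greater than $t$ is determined by the signs of finitely many nonzero real polynomials in $(\operatorname{Re}\mathbf s,\operatorname{Im}\mathbf s)$, whose degrees sum to at most $D$. Their coefficients may depend in any way on $t$, the beams and the aperture.

Consider a program that outputs $\theta_j$ or $e^{i\theta_j}$ after at most $T$ steps. Each step is an arithmetic operation, a conjugation, a comparison, or the extraction of the roots of a polynomial of degree at most $T$. Arbitrary precomputed constants are allowed. There are finitely many such programs once the constants are regarded as variables. The Tarski–Seidenberg theorem [13] therefore shows that the program is algebraic, with $D$ bounded in terms of $K$ and $T$. This includes methods that use eigenvalue or singular value decompositions of bounded size.

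We ask four questions.

1) For which tapers do $O(L)$ arbitrary directions give the AoAs at a cost independent of $N$?
2) For the other tapers, does it help to use more beams or more algebra, or to allow only DFT directions?
3) Which continuous apertures, in particular planar ones, admit exact algebraic estimators?
4) What does a bounded cost require of an array with arbitrary positions and weights?

### C. Application of Rational Interpolation

The method of [1] writes every response as $s=u/v$, where $u$ and $v$ lie in known spaces of small dimension, and solves the linear equations

$$v(\phi_k)s_k=u(\phi_k),\qquad 1\le k\le K. \tag{5}$$

Formula (4) provides such a representation for every exponential spline. The harder task is to show that, when (4) fails, no other algebraic method can take its place.

## III. ALGEBRAIC INTERPRETATION

Call a tuple $(t_1,\dots,t_K)$ of points of $\mathbb C^d$ *$D$-dependent for $p$* if some nonzero complex polynomial $P$ of degree at most $D$ satisfies

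$$P\big(p(x+t_1),\dots,p(x+t_K)\big)=0\quad\text{for all }x.$$

Call $p$ *$(K,D)$-dependent* if every complex $K$-tuple is $D$-dependent for it.

Functions $f_1,\dots,f_m$ are linearly dependent exactly when all determinants $\det[f_a(x_b)]$ vanish. Applying this to the monomials in the translates gives two facts.

- **(F1)** The $D$-dependent tuples are the common zeros of a family of entire functions. If they include a set of real tuples of positive measure, then $p$ is $(K,D)$-dependent.
- **(F2)** A pointwise limit of $(K,D)$-dependent patterns is $(K,D)$-dependent.

**Lemma 1.** *Let $L\ge3$. If the beams $\phi_1,\dots,\phi_K$ admit an exact algebraic estimator of degree $D$, then they form a $D$-dependent tuple.*

*Proof.* Let $P_0$ be the product of the polynomials in Definition 1 for $t=0$. The answer to the question in that definition is locally constant wherever $P_0\ne0$.

Take a channel with $\theta_1=0$ whose other AoAs have negative first coordinates. Arbitrarily near it there are correctly estimated channels with either answer. Hence its samples satisfy

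$$P_0(\mathbf s)=0. \tag{6}$$

The left side is real-analytic in the gains and in $\theta_2,\dots,\theta_L$, so (6) holds for all their values.

Write $P_0(\mathbf s)=P_1(\mathbf s,\bar{\mathbf s})$ and $\mathbf a(\theta)=(p(\phi_k-\theta))_k$. Set all gains except $g_2,g_3$ to zero. A polynomial identity in $g$ and $\bar g$ remains true when these are treated as independent variables. Substituting $(1,0)$ for $(g_2,g_3)$ and $(0,1)$ for $(\bar g_2,\bar g_3)$ gives

$$P_1\big(\mathbf a(\theta_2),\overline{\mathbf a(\theta_3)}\big)=0\quad\text{for all real }\theta_2,\theta_3 .$$

If $P_1(\cdot,\overline{\mathbf a(\theta_3)})$ is a nonzero polynomial for some $\theta_3$, take it as $P$. Otherwise, expand $P_1$ in its first $K$ variables. Some coefficient is a nonzero polynomial that vanishes at every $\overline{\mathbf a(\theta_3)}$, and we take its conjugate as $P$. In both cases $P(\mathbf a(\theta))=0$ for all real $\theta$, and hence for all complex $\theta$. $\square$

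From (6) onward, the proof needs only a nonzero polynomial that vanishes whenever $0$ is an AoA. Our results on exact recovery thus also apply to methods that scan a null spectrum, provided that at each angle it is a nonzero polynomial of degree at most $D$ in the data.

The next lemma turns relations among many translates into equations for $p$ alone, with coefficients that we are free to move.

**Lemma 2.** *Let $G$ be a subgroup of $\mathbb C^d$, and suppose that every tuple in $G^K$ is $D$-dependent for $p$. Then there is a space $W$, spanned by at most $\binom{K+D}{D}$ monomials in $G$-translates of $p$, with the following property. For every $t\in G$ there are $c_0,\dots,c_D\in W$, not all zero, such that*

$$\sum_{j=0}^D c_j(x+t)\,p(x)^j=0\quad\text{for all }x. \tag{7}$$

*Proof.* Choose a longest tuple $(t_1,\dots,t_k)$ in $G$ that is not $D$-dependent. It may be empty, and $k<K$. The monomials of degree at most $D$ in the functions $p(x+t_l)$ are linearly independent. Let $W$ be their span.

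The tuple $(t_1,\dots,t_k,-t)$ is $D$-dependent. Sorting its relation by powers of the last variable gives $\sum_j c_j(x)p(x-t)^j=0$, with $c_j\in W$ not all zero. Now replace $x$ by $x+t$. $\square$

## IV. CONNECTION WITH EXPONENTIAL SPLINES

### A. Moving the coefficients to infinity

Let $d=1$. Fourier transforms of compactly supported measures form an algebra that is closed under differentiation and complex translation. We show that every finite-dimensional subspace of it, seen from suitable distant points, approaches a space of exponential polynomials.

**Lemma 3.** *Let $W$ be an $m$-dimensional subspace of this algebra. There are points $t_n\in\mathbb C$ and bases of the spaces $\{f(\cdot+t_n):f\in W\}$ that converge, uniformly on $|x|\le1/4$, to $m$ linearly independent exponential polynomials.*

*Proof.* First let $\Delta\neq0$ be any element of the algebra. For some $\sigma$, the entire function $e^{i\sigma x}\Delta(x)$ is bounded in the upper half-plane. By the canonical factorization [14, Ch. II], it is the product of an exponential, a Blaschke product and an outer function. There is no other singular factor, because it is analytic across the real axis. Taking logarithmic derivatives gives

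$$\frac{\Delta'(x)}{\Delta(x)}=ib+\sum_\nu\frac{2i\operatorname{Im}z_\nu}{(x-z_\nu)(x-\bar z_\nu)}+\frac1{\pi i}\int_{\mathbb R}\frac{\log|\Delta(t)|}{(t-x)^2}\,dt .$$

Here $b$ is real, the $z_\nu$ are the zeros in the upper half-plane, and

$$\eta(R)=\sum_\nu\frac{\operatorname{Im}z_\nu}{R^2+|z_\nu|^2}+\int_{\mathbb R}\frac{|\log|\Delta(t)||}{R^2+t^2}\,dt$$

is finite for $R=1$. By dominated convergence, $\eta(R)\to0$ as $R\to\infty$.

Consider the square $|\operatorname{Re}x|\le R$, $R\le\operatorname{Im}x\le3R$. On it, $|x-\zeta|\ge c(R+|\zeta|)$ whenever $\operatorname{Im}\zeta\le0$. The mean of $1/|x-z|$ over it is at most $C/(R+|z|)$ for every $z\in\mathbb C$. Both constants are absolute. Hence the mean of $|\Delta'/\Delta-ib|$ over the square is $O(\eta(R))$.

Now take a basis $f_1,\dots,f_m$ of $W$. Let $\Delta_k$ be the Wronskian of $f_1,\dots,f_k$, with $\Delta_0=1$. These are nonzero elements of the algebra. Denote their constants by $b_k$. For integer $R$ the square contains $R^2$ disjoint unit discs, so there are centers $t_n$ for which all the functions

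$$h_{k,n}(x)=(\Delta_k'/\Delta_k)(x+t_n)-ib_k$$

tend to zero in $L^1$ of the unit disc.

Choose circles about $0$, with radii in $[1/2,1]$, along which the integral of $\sum_k|h_{k,n}|$ tends to zero. By the argument principle, $\Delta_k(\cdot+t_n)$ has no zeros inside the circle when $n$ is large. Cauchy's formula then gives $h_{k,n}\to0$ uniformly on $|x|\le1/4$.

The monic differential operator with kernel $\operatorname{span}(f_1,\dots,f_{k-1})$ sends $f_k$ to $\Delta_k/\Delta_{k-1}$. By induction, $W$ is the solution space of

$$(\partial-u_m)\cdots(\partial-u_1)f=0,\qquad u_k=\frac{\Delta_k'}{\Delta_k}-\frac{\Delta_{k-1}'}{\Delta_{k-1}} .$$

Write this as the system $y_k'=u_ky_k+y_{k+1}$, with $y_1=f$ and $y_{m+1}=0$. Take the solutions whose initial vectors at $t_n$ are the unit vectors. Since $u_k(\cdot+t_n)\to i(b_k-b_{k-1})$ uniformly, their translated first components converge to a basis of solutions of a constant-coefficient equation with purely imaginary characteristic roots. These solutions are exponential polynomials. $\square$

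### B. Solving the limiting equation

The following lemma is a variant, with polynomial coefficients, of Ritt's theorem on algebraic combinations of exponentials [11]. The idea of expanding in a series of exponentials and showing that it terminates is his.

**Lemma 4.** *Let $d=1$. If a pattern satisfies $\sum_{j=0}^nE_jp^j=0$ with exponential polynomials $E_j$ and $E_n\ne0$, then it has the form (4).*

*Proof.* Clearly $n\ge1$. Put $F(y)=p(iy)$, and choose $\sigma>0$ such that $|F(y)|\le Ce^{\sigma|y|}$. Then $F$ is a root of $\Phi(Y)=\sum_jE_j(iy)Y^j$.

Let $\mathbb A$ be the algebraically closed field of germs of algebraic functions at $y=+\infty$. Consider formal series $\sum_\lambda r_\lambda(y)e^{-\lambda y}$ with $r_\lambda\in\mathbb A$ and real exponents $\lambda$, only finitely many of which lie below any given bound. Over an algebraically closed field of characteristic zero, such series form an algebraically closed field [15, App. A]. Thus

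$$\Phi(Y)=E_n(iy)\prod_{k=1}^n(Y-S_k)$$

for some series $S_k$.

Let $S^M$ denote the part of $S$ with exponents at most $M$. It is a finite sum, and so it is an actual function for large real $y$. A nonzero finite sum with least exponent $\lambda$ has modulus $e^{-(\lambda+o(1))y}$ as $y\to+\infty$.

Every coefficient of $\Phi(Y)-E_n(iy)\prod_k(Y-S_k^M)$ is a finite sum with exponents at least $M-C_1$, where $C_1$ is independent of $M$. Substituting $Y=F(y)$ gives

$$\prod_{k=1}^n|F(y)-S_k^M(y)|\le e^{-(M-C_2)y}$$

for large real $y$, with $C_2$ also independent of $M$.

Put $\gamma=(M-C_2)/n$. Choose $M$ so that both $M$ and $\gamma$ exceed $\sigma$ and the least exponent of every nonzero difference $S_k-S_l$. For each large $y$, exactly one of the distinct series $S$ among the $S_k$ then satisfies $|F(y)-S^M(y)|\le e^{-\gamma y}$. These conditions define disjoint closed sets covering a half-line, so the same $S$ works for all large $y$. It follows that, for some $\varepsilon>0$,

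$$H(y):=F(y)-S^\sigma(y)=O\big(e^{-(\sigma+2\varepsilon)y}\big),\qquad y\to+\infty .$$

For large $R$, the coefficients of $S^\sigma$ continue analytically, with polynomial growth, to $\Omega=\{\operatorname{Im}y\ge0,\ |y|\ge R\}$. The function $e^{(\sigma+\varepsilon)y}H(y)$ has exponential type in $\Omega$ and decays exponentially on the positive real ray. It also decays exponentially on the negative ray, where $|H(y)|\le |y|^{C}e^{\sigma|y|}$.

The map $y\mapsto y+R^2/y$ takes $\Omega$ onto the closed upper half-plane and moves points by at most $R$. Carlson's theorem [16, §5.8] states that a function of exponential type in a half-plane vanishes if it decays exponentially along the whole boundary line. Hence $H=0$, that is,

$$F(y)=\sum_{\lambda\le\sigma}r_\lambda(y)e^{-\lambda y}.$$

Continue this identity around any loop that avoids the singularities of the $r_\lambda$. The entire function $F$ is unchanged. Since a nonzero finite sum cannot vanish identically, every $r_\lambda$ is unchanged too. A single-valued algebraic function is rational, which proves (4). $\square$

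### C. Classification of continuous apertures

**Theorem 1.** *If the pattern of an aperture in $\mathbb R^d$ is $(K,D)$-dependent for some $K$ and $D$, then the aperture is an exponential spline. Consequently, for every other aperture and every $K$, the functions $p(x+t_1),\dots,p(x+t_K)$ are algebraically independent over $\mathbb C$ for almost all real $t_1,\dots,t_K$.*

*Proof.* The second statement follows from the first by (F1) and a countable union over $D$.

Let $d=1$. Take $W$ from Lemma 2 with $G=\mathbb C$, and use (7) at the points $t_n$ of Lemma 3. Expand $c_0(\cdot+t_n),\dots,c_D(\cdot+t_n)$ in the convergent bases, and scale the joint coefficient vector to unit length. Along a subsequence we obtain $\sum_jE_jp^j=0$, with exponential polynomials $E_j$ that are not all zero. This holds on a disc and hence everywhere. Lemma 4 gives (4).

Let $d>1$, and write $x=(x_1,x')$. Every slice $p(\cdot,x')$ or $p(x_1,\cdot)$ is zero or a $(K,D)$-dependent pattern. By induction, every slice has the form (4). Let $\mu_{x'}$ be the measure on $\mathbb R$ with transform $p(\cdot,x')$.

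We first show that one finite set contains the knots of all the $\mu_{x'}$. For an open interval $I$ with rational endpoints and an integer $q$, let $Z_{I,q}$ be the set of $x'\in\mathbb C^{d-1}$ for which $\mu_{x'},\partial\mu_{x'},\dots,\partial^q\mu_{x'}$ are linearly dependent on $I$. Pairing with test functions and taking determinants shows that $Z_{I,q}$ is a common zero set of entire functions. It is therefore null or all of $\mathbb C^{d-1}$.

Let $O$ be the union of the intervals $I$ for which some $Z_{I,q}$ is all of $\mathbb C^{d-1}$. Applying (4) at one $x'$ outside all the null sets shows that $\Lambda=\mathbb R\setminus O$ is finite. Every $\mu_{x'}$ is real-analytic on $O$, so its knots lie in $\Lambda$.

Thus, for each $x'$, there is a $q$ such that the following functions of $x_1$ are linearly dependent:

$$x_1^l\,p(x_1,x'),\qquad x_1^l\,e^{i\lambda x_1}\qquad(0\le l\le q,\ \lambda\in\Lambda). \tag{8}$$

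By the same determinant argument, one $q$ works for all $x'$.

Regard (8) as the columns of a matrix with rows indexed by $x_1\in\mathbb C$. Its entries lie in the field of quotients of exponential polynomials in $x'$, and all its maximal minors vanish. Take a nonzero kernel vector over this field and clear denominators. This gives $B_1p=A_1$ for exponential polynomials $A_1,B_1$, where every frequency of $B_1$ has first coordinate zero. We have $B_1\neq0$ because the second group in (8) is linearly independent. In the same way we obtain $B_rp=A_r$ for every coordinate $r$.

The frequencies involved generate a free abelian group of finite rank. Exponential polynomials with frequencies in this group form a Laurent polynomial ring over $\mathbb C[x]$, which has unique factorization. The reduced denominator of $p$ divides every $B_r$. The width of the frequency set in any coordinate is additive under multiplication, so this denominator has width zero in every coordinate. It is therefore a polynomial times one exponential, and (4) follows. $\square$

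**Theorem 2.** *For a continuous aperture in $\mathbb R^d$, the following are equivalent.*

*(a) For some $L\ge3$ and some $K$, exact algebraic estimators exist for a set of beam tuples of positive measure.*

*(b) The aperture is an exponential spline.*

*(c) There is a constant $C$ such that, for every $L$, almost every tuple of $K\ge CL^d$ beams admits an exact algebraic estimator.*

*Proof.* Clearly (c) implies (a). Lemma 1 and Theorem 1 show that (a) implies (b).

Assume (b). Write $p=\sum_{\lambda\in\Lambda}e^{i\lambda\cdot x}R_\lambda(x)$ with $R_\lambda=A_\lambda/Q$, where all polynomials have degree at most $q$. Then

$$s=\sum_\lambda e^{i\lambda\cdot x}s_\lambda,\qquad s_\lambda(x)=\sum_jg_je^{-i\lambda\cdot\theta_j}R_\lambda(x-\theta_j).$$

Let $V$ be the space of polynomials of degree at most $qL$, and let $U=\sum_\lambda e^{i\lambda\cdot x}V$. We have $v^*=\prod_jQ(x-\theta_j)\in V$ and $u^*=v^*s\in U$.

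Products of elements of $U$ and $V$ span a space of analytic functions of dimension at most $|\Lambda|\binom{2qL+d}{d}$. For almost every tuple of at least that many beams, no nonzero element of this space vanishes at all the beams. If $(u,v)\in U\times V$ solves (5) with $v\ne0$, then $vu^*-v^*u$ vanishes at the beams and is therefore zero. So (5) determines $s=u/v$, and with it every $s_\lambda$.

Some $R_\lambda$ has linearly independent real translates. Otherwise each $e^{i\lambda\cdot x}R_\lambda$ would be annihilated by a nontrivial finite combination of real translations. The composition of these combinations would annihilate $p$. Then $w$ times a nonzero exponential sum would vanish almost everywhere, which is impossible.

Fix such a $\lambda$. If the gains are nonzero and the AoAs distinct, then the AoAs are, up to order, the only real points $\vartheta_1,\dots,\vartheta_L$ for which

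$$s_\lambda=\sum_{j=1}^L\chi_jR_\lambda(\cdot-\vartheta_j)$$

has a solution $\chi\in\mathbb C^L$. After clearing denominators, this identity and (5) are polynomial equations. By the Tarski–Seidenberg theorem they define an algebraic estimator, which we set to zero where there is no unique solution. $\square$

### D. Tapered ULAs

For a finite array the issue is whether the degree can stay bounded as $N$ grows. Call a compactly supported function *piecewise analytic* if it has finitely many pieces, each extending analytically past the endpoints of its interval.

**Theorem 3.** *Let $w$ be a taper that is not an exponential spline. Fix $L\ge3$, $K\ge1$, $D\ge1$ and $A>0$.*

*(a) For all large $N$, almost every tuple of $K$ beams admits no exact algebraic estimator of degree $D$.*

*(b) Let the gains be standard complex Gaussian and the $N\theta_j$ uniform on $[-A,A]$, all independent. For almost every $\mathbf t\in\mathbb R^K$ there is an $\varepsilon>0$ with the following property. For all large $N$, every algebraic estimator of degree $D$ that uses the beams $\mathbf t/N$ satisfies*

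$$\Pr\Big(\big|\max_j\hat\theta_j-\max_j\theta_j\big|>\varepsilon/N\Big)\ge\varepsilon .$$

*(c) If $w$ is piecewise analytic, the conclusion of (b) also holds for some $\mathbf t\in(2\pi\mathbb Z)^K$ with distinct entries, that is, for some $K$ distinct DFT directions.*

Part (b) is an error floor of a fixed fraction of a beamwidth, present even without noise.

*Proof.* Let $p$ be the limit in (3).

(a) Otherwise, Lemma 1 and (F1) make $p_N$ $(K,D)$-dependent for infinitely many $N$. Rescaling preserves this property, so (F2) gives it for $p$. This contradicts Theorem 1.

(b) By Theorem 1, it suffices to treat any real $\mathbf t$ that is not $D$-dependent for $p$. If the claim fails, there are estimators along a sequence $N\to\infty$ for which $N(\max_j\hat\theta_j-\max_j\theta_j)\to0$ in probability.

Use $N\theta_j$ as the angle parameters and $\mathbf s/N$ as the data. Let $P_N$ be the product of the polynomials in Definition 1 for the threshold $0$, scaled to have a unit coefficient vector. Along a subsequence, $P_N\to P_0\ne0$.

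Take a channel whose first angle parameter is $0$ and whose other angle parameters lie in $(-A,0)$. Any small ball around it contains, for large $N$, channels on which the estimator gives opposite answers. So $P_N$ vanishes at the data of some channel on the segment between them. Let $N\to\infty$, use (3), and then shrink the ball. This gives (6) for the pattern $p$ and the beams $\mathbf t$. The rest of the proof of Lemma 1 shows that $\mathbf t$ is $D$-dependent, a contradiction.

(c) It suffices to find a tuple in $(2\pi\mathbb Z)^K$ that is not $D$-dependent for $p$, since its entries are then automatically distinct. Suppose there is none. Take $W$ from Lemma 2 with $G=2\pi\mathbb Z$, and let $f_1,\dots,f_m$ be a basis with Wronskian $\Delta$.

Piecewise analytic functions are closed under sums, convolution, and multiplication by entire functions. Hence each of $f_1,\dots,f_m,\Delta$ is a constant plus the transform of a piecewise analytic function. Integration by parts gives each an asymptotic expansion

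$$\sum_\lambda e^{i\lambda x}\sum_{l\ge0}a_{\lambda,l}\,x^{-l},\qquad \operatorname{Re}x\to+\infty,\quad|\operatorname{Im}x|\le1,$$

with finitely many real $\lambda$. The expansion of $\Delta$ is nonzero, because a nonzero piecewise analytic function of compact support has a jump in some derivative.

Thus $\Delta(x)=x^{-r}(S(x)+O(1/|x|))$ for some $r\ge0$ and some nonzero exponential sum $S$. Real translation preserves the moduli of the coefficients of $S$. So, for every large real $t$, there is a point within distance $1/2$ of $t$ where $|\Delta|\ge ct^{-r}$. The entries of the Wronskian matrix are bounded there. Cramer's rule and Cauchy's estimates now give

$$\max_k|\alpha_k|\le Ct^r\max_{|x|\le1}\Big|\sum_k\alpha_kf_k(x+t)\Big|\qquad(\alpha\in\mathbb C^m). \tag{9}$$

For large $t\in2\pi\mathbb Z$, scale (7) so that $\max_j\max_{|x|\le1}|c_j(x+t)|=1$. Expand each $f_k$ through order $x^{-r}$. By (9),

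$$c_j(x+t)=(1+x/t)^{-r}E_{j,t}(x)+O(1/t),\qquad|x|\le1,$$

where $E_{j,t}$ lies in the fixed finite-dimensional span of the $x^le^{i\lambda x}$ with $l\le r$. Along a subsequence, the $E_{j,t}$ converge to exponential polynomials $E_j$, not all zero, with $\sum_jE_jp^j=0$. Lemma 4 makes $w$ an exponential spline, a contradiction. $\square$

### E. Arrays with arbitrary positions and weights

For a finite array, let $\tau(p)$ be the least $\tau$ such that $p=A/B$ for exponential sums $A,B$ with at most $\tau$ terms each. The DTFT pattern has $\tau\le2$ for every $N$.

We use the following result [12, Th. 2.2]. Let $f(t_1,\dots,t_l,y)$ be a complex polynomial of degree at most $D$ in each variable, and let $n_1,\dots,n_l$ be integers such that $f(z^{n_1},\dots,z^{n_l},y)\not\equiv0$. Then every root $y\in\mathbb C(z)$ of this polynomial is a ratio of two polynomials whose numbers of terms are bounded in terms of $D$ and $l$ alone.

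**Theorem 4.** *There is a function $T(K,D)$ such that the following holds for every finite array in every dimension.*

*(a) If, for some $L\ge3$, exact algebraic estimators of degree $D$ exist for a set of $K$-tuples of beams of positive measure, then $\tau(p)\le T(K,D)$.*

*(b) If $\tau(p)\le\tau$, then for almost every tuple of $\tau(2L)^\tau$ beams, one linear system (5) determines the whole response $s(\cdot)$ of every $L$-path channel.*

*Proof.* (a) By Lemma 1 and (F1), Lemma 2 applies with $G=\mathbb C^d$. The space $W$ consists of exponential sums with frequencies in a finite set. Choose $\omega\in\mathbb R^d$ so that $\xi\mapsto\xi\cdot\omega$ is injective on that set. Gaussian elimination gives a basis

$$f_k=e^{i\xi_k\cdot x}+(\text{terms with larger }\xi\cdot\omega)$$

with distinct $\xi_k$. As $R\to\infty$, we have $e^{R\xi_k\cdot\omega}f_k(x+iR\omega)\to e^{i\xi_k\cdot x}$. Passing to the limit in (7) as before gives $\sum_jE_jp^j=0$. The $E_j$ are not all zero and lie in the span of at most $\binom{K+D}{D}$ exponentials $e^{i\xi_k\cdot x}$. Let $T$ be the largest of the bounds from [12] for degree $D$ and $l\le\binom{K+D}{D}$.

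Let $\Lambda$ be the set of antenna positions, and let $\Sigma$ be the $T$-fold sumset of $\Lambda-\Lambda$. The group generated by $\Lambda$ is free abelian of finite rank. It therefore has a homomorphism $\psi$ to $\mathbb Z$ that is injective on the finite sets $\{\xi_k\}$ and $\Lambda+\Sigma$. Substitute $z^{\psi(\xi)}$ for $e^{i\xi\cdot x}$, and denote the image of $p$ by $p_\psi$. The cited theorem gives $B\ne0$ such that $B$ and $Bp_\psi$ have at most $T$ terms each.

Join two exponents of $B$ when their difference lies in $\psi(\Lambda-\Lambda)$. Different connected components contribute to disjoint sets of exponents of $Bp_\psi$. We may thus keep a single component and shift it to contain $0$. Its exponents then lie in $\psi(\Sigma)$, so $B$ lifts to an exponential sum $\tilde B$ with at most $T$ frequencies, all in $\Sigma$. Since $\psi$ is injective on $\Lambda+\Sigma$, the product $\tilde Bp$ also has at most $T$ terms.

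(b) Write $p=A/B$, with frequency sets $\Lambda_A$ and $\Lambda_B$, and let $n\Lambda_B$ denote the $n$-fold sumset. Let $V$ and $U$ be the spaces of exponential sums with frequencies in $L\Lambda_B$ and $\Lambda_A+(L-1)\Lambda_B$, respectively. Then $v^*=\prod_jB(x-\theta_j)\in V$ and $v^*s\in U$. Products of elements of $U$ and $V$ have frequencies in $\Lambda_A+(2L-1)\Lambda_B$, a set of size at most $\tau(2L)^\tau$. As in Theorem 2, every solution of (5) with $v\neq0$ gives $s=u/v$. $\square$

## V. AOA ESTIMATION ALGORITHM

It remains to show that a spline taper on a ULA works with *every* set of $O(L)$ distinct directions.

Let $w$ have knots $\lambda_1<\dots<\lambda_J$ and order $q$, and let $\beta_1,\dots,\beta_q$ be the characteristic roots of its operator, with multiplicity. Then $w=\sum_me_m\mathbf 1_{[\lambda_m,\infty)}$, where $e_m\neq0$ is the difference between the analytic pieces to the right and left of $\lambda_m$. Put $n_m=\lceil N\lambda_m\rceil$. Summing the generating series gives

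$$\sum_{n=0}^{N-1}w(n/N)z^n=\sum_{m=1}^Jz^{n_m}R_m(z),\qquad R_m(z)=\sum_{n\ge0}e_m\Big(\frac{n+n_m}{N}\Big)z^n=\frac{A_m(z)}{B(z)}, \tag{10}$$

where $B(z)=\prod_{l=1}^q(1-e^{\beta_l/N}z)$ and $\deg A_m<q$.

Set $M=qL$. We assume that

$$n_{m+1}-n_m\ge2JM\ \ \text{for all }m<J,\qquad |\operatorname{Im}\beta_l|<\pi N/2\ \ \text{for all }l. \tag{11}$$

This holds when $N\ge C_wL$, for a constant $C_w$ depending only on the taper. Under (11), distinct roots give distinct numbers $e^{\beta_l/N}$, so every $R_m$ is nonzero. Being strictly proper, each $R_m$ has a pole. All the poles have positive real part.

Put $z_k=e^{i\phi_k}$. Let $\mathcal H$ be the space of vectors $\mathbf h=(h_1,\dots,h_J)$ of polynomials of degree less than $2M$ such that $\sum_mz_k^{n_m}h_m(z_k)=0$ for every $k$. For special directions, such as DFT directions, $\mathcal H$ can be nonzero, and the interpolation problem can have several solutions. The next lemma lets us remove this ambiguity.

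**Lemma 5.** *If $K\ge2JM$ and the $z_k$ are distinct, there is a nonzero vector $\mathbf c$ of $J$ polynomials of degree less than $2JM$ such that $\sum_mc_mh_m=0$ for all $\mathbf h\in\mathcal H$.*

*Proof.* The determinant of any $J$ vectors of $\mathcal H$ has degree less than $2JM$ and vanishes at every $z_k$, so it is zero. Hence $\mathcal H$ has rank at most $J-1$ over $\mathbb C(z)$. Cramer's rule, applied to a maximal independent family, gives a nonzero annihilating vector of degree at most $(J-1)(2M-1)$. $\square$

Let $\mathcal P$ be the set of poles of those $R_m$ for which $c_m\neq0$. It is nonempty. Neither $\mathbf c$ nor $\mathcal P$ depends on the channel.

---

**AoA Estimation Algorithm (AoA-Spline)**

**Inputs:** Samples $s_1,\dots,s_K$, and the precomputed $z_k$, $z_k^{n_m}$, $\mathbf c$ and $\mathcal P$.

**Constraints:** $K=2JqL$, the $z_k$ are distinct, and (11) holds.

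**Outputs:** AoA estimates $\hat\theta_1,\dots,\hat\theta_L$.

**Procedure:**

1) Find polynomials $v\ne0$ and $u_1,\dots,u_J$, with $\deg v\le M$ and $\deg u_m<M$, such that $v(z_k)s_k=\sum_mz_k^{n_m}u_m(z_k)$ for all $k$.
2) Reduce $r=\big(\sum_mc_mu_m\big)/v$ to lowest terms, and compute its set of poles $\mathcal Z$.
3) Return the arguments of the numbers $a$ that satisfy $a\mathcal P\subseteq\mathcal Z$.

---

**Theorem 5.** *For every exponential spline taper and every choice of beams satisfying the constraints, AoA-Spline is exact. After precomputation, it uses $O(K^3)$ arithmetic operations and comparisons and one root computation of degree at most $qL$, independently of $N$.*

*Proof.* Put $a_j=e^{i\theta_j}$, $v^*(z)=\prod_jB(z/a_j)$ and

$$u_m^*(z)=v^*(z)\sum_jg_ja_j^{-n_m}R_m(z/a_j).$$

By (10), these polynomials solve Step 1. For any other solution, the vector $(vu_m^*-v^*u_m)_m$ lies in $\mathcal H$. Lemma 5 therefore shows that every solution gives the same function

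$$r(z)=\sum_{j=1}^Lg_j\sum_{m:\,c_m\ne0}c_m(z)\,a_j^{-n_m}R_m(z/a_j). \tag{12}$$

The $j$th term of (12) has no poles outside $a_j\mathcal P$. Fix $\alpha\in\mathcal P$. Let $\nu$ be the largest pole order at $\alpha$ among the $R_m$ appearing in (12), and put $\rho_m=\lim_{z\to\alpha}(z-\alpha)^\nu R_m(z)$. The coefficient of $(z/a_j-\alpha)^{-\nu}$ in the $j$th term is

$$g_j\sum_{m:\,c_m\ne0}\rho_m\,c_m(\alpha a_j)\,a_j^{-n_m}.$$

The sum is a Laurent polynomial in $a_j$. At least one summand is nonzero, and by (11) different summands occupy disjoint ranges of exponents. The sum therefore vanishes for only finitely many $a_j$.

For almost every channel, all these coefficients are nonzero, and no ratio $a_i/a_j$ with $i\ne j$ lies in the finite set $\mathcal P\mathcal P\mathcal P^{-1}\mathcal P^{-1}$. Then $\mathcal Z$ is the disjoint union of the sets $a_j\mathcal P$, so every $a_j$ passes Step 3.

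Conversely, suppose $a\mathcal P\subseteq\mathcal Z$. The condition on ratios prevents $a\mathcal P$ from meeting two different sets $a_j\mathcal P$. Hence $a\mathcal P=a_j\mathcal P$ for some $j$. The elements of $\mathcal P$ have positive real parts, so their sum is nonzero. Summing the elements of both sets gives $a=a_j$.

Step 1 is Gaussian elimination on a system of size $O(K)$. Step 2 uses Euclid's algorithm and one root computation. Step 3 tests the at most $M$ candidates in $\mathcal Z/\alpha$ for one fixed $\alpha\in\mathcal P$. This gives the stated cost. $\square$

We can now answer the questions of Section II-B.

1) Exactly the exponential splines (Theorems 3 and 5).
2) For $L\ge3$, no fixed budget suffices as $N$ grows, for almost any choice of directions. For piecewise analytic tapers, no fixed budget handles all sets of DFT directions either (Theorem 3).
3) For generic directions and $L\ge3$, again exactly the exponential splines (Theorem 2).
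4) For generic directions and $L\ge3$, the pattern must be a ratio of exponential sums with boundedly many terms. This condition in turn suffices to reconstruct the response to every beam (Theorem 4).

## VI. EXAMPLES

The following tapers are exponential splines. The last column is the number of beams used by AoA-Spline.

| Taper | $J$ | $q$ | Beams |
|---|---|---|---|
| Rectangular | 2 | 1 | $4L$ |
| Hann, Hamming | 2 | 3 | $12L$ |
| Triangular | 3 | 2 | $12L$ |
| Taylor with parameter $\bar n$ | 2 | $2\bar n-1$ | $4(2\bar n-1)L$ |
| $b$ adjacent pieces with distinct linear phases | $b+1$ | $b$ | $2b(b+1)L$ |

These constants are not optimized. For the rectangular taper, the count $3L$ in [1] is smaller.

The truncated Gaussian $e^{-\beta(\xi-1/2)^2}$ and the chirp $e^{i\beta\xi^2}$, with $\beta>0$, are not exponential splines, because their analytic continuations are not of exponential type. Neither is the Kaiser taper $I_0\big(2\beta\sqrt{\xi(1-\xi)}\big)$. Its continuation tends to zero at both ends of the real axis, which no nonzero solution of a constant-coefficient equation does. All parts of Theorem 3 apply to these three tapers.

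In the plane, a uniformly weighted polygon satisfies (4), as the divergence theorem reduces its pattern to integrals of exponentials along the edges. Hence $O(L^2)$ generic beams admit an exact algebraic estimator. For the uniformly weighted unit disc, the restriction of the pattern to an axis is the transform of $2\sqrt{1-\xi^2}$ on $[-1,1]$, which is not an exponential spline. Restriction preserves $(K,D)$-dependence. Thus, for $L\ge3$ and any finite number of beams, almost no choice of directions admits an exact algebraic estimator for the disc.

## VII. CONCLUSIONS AND FUTURE WORK

Among piecewise continuous tapers on a ULA, the exponential splines are exactly those for which arbitrarily directed beams allow exact algebraic AoA recovery at a cost independent of the array size. For these tapers, $O(L)$ beams and an extension of the rational interpolation method of [1] suffice. For every other taper and $L\ge3$, no algebraic method of bounded cost can do so. The same class characterizes continuous apertures in all dimensions, for generic directions.

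Several questions remain. The impossibility results do not exclude iterative methods that reach the AoAs only in the limit. They also do not exclude an estimator designed for one special set of directions, and classifying the tapers that allow this is open. We give no rate at which the required degree grows with $N$ or with the target accuracy. Finally, all the results concern noiseless samples, and the noise sensitivity of AoA-Spline has yet to be analyzed.
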